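\documentclass{article}

\usepackage{algorithm,algorithmic}
\usepackage{amsmath,amsfonts,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\nnz}{nnz}

\begin{document}

\title{Dimension Independent Nonnegative Factors of a Matrix Square: The Exact Exponent}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $A$ be a nonnegative $m\times n$ matrix. We ask for a nonnegative $k\times n$ matrix $B$, with $k$ independent of $m$, such that $B^TB$ gives the cosine similarities between the columns of $A$. Similarities above a threshold $s$ must have relative error at most $\delta$, and the others additive error at most $\delta s$. If $B$ may have negative entries, $O(s^{-2}\log n)$ rows suffice for every fixed $\delta$.

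We find the exact exponent for nonnegative $B$. For fixed $\delta\in(0,1)$, as $s\to0$ and for $n$ at least a sufficiently large power of $1/s$, the worst-case number of rows is $s^{-\kappa(\delta)\pm o(1)}\log n$. The exponent $\kappa(\delta)$ is the value of a one-dimensional extremal problem. It equals $\pi/\arctan\sqrt\delta$ whenever that number is an even integer, and is always within $2$ of it. Given the column norms, the bound is attained by nonadaptive sampling in one MapReduce round. The same scheme attains the optimal exponent for the number of nonzeros, among factors with $\mathrm{poly}(1/s)\log n$ rows. If two different nonnegative factors are allowed, the exponent returns to $2$.
\end{abstract}

\section{Introduction}

Sampling can make the cost of comparing the columns of a tall matrix independent of its height. The DIMSUM scheme of Bosagh Zadeh and Carlsson \cite{dimsum} does this for an $m\times n$ matrix $A$. When $A$ is nonnegative, it estimates every cosine similarity above a threshold $s$ within a small relative error, with communication that does not grow with $m$.

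DIMSUM returns a table of pairwise estimates. Often one wants a smaller matrix $B$ that can stand in for $A$, so that similarities are again dot products of columns. A random projection gives such a matrix with $O(s^{-2}\log n)$ rows \cite{jl}, but its entries have both signs. Its columns are no longer weighted sets, and they cannot be passed to methods that need nonnegative input. One such method is the threshold guarantee of DIMSUM itself.

We therefore ask how many rows are needed if $B$ must stay nonnegative. Write $c_1,\dots,c_n$ for the columns of $A$. Call a nonnegative matrix $B$ with columns $b_1,\dots,b_n$ an \emph{$(s,\delta)$-reduction} of $A$ if
\begin{equation}\label{eq:def}
\bigl|\ip{b_i}{b_j}-\cos(c_i,c_j)\bigr|\le\delta\max\{\cos(c_i,c_j),s\}
\end{equation}
for all $i$ and $j$, including $i=j$. Let $k(n,s,\delta)$ be the least $k$ such that every nonnegative matrix with $n$ nonzero columns, of any height, has such a reduction with at most $k$ rows. The columns of $B$ may depend on $A$ in any way.

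Our main result is that $k(n,s,\delta)/\log n$ follows a power law in $1/s$, with an exponent that we determine.

\begin{theorem}\label{thm:main}
Fix $\delta\in(0,1)$ and $\zeta>0$. There is $C=C(\delta,\zeta)$ such that for all $0<s\le1/C$ and $n\ge s^{-C}$,
$$s^{-\kappa(\delta)+\zeta}\log n\ \le\ k(n,s,\delta)\ \le\ s^{-\kappa(\delta)-\zeta}\log n .$$
The exponent $\kappa(\delta)$ is defined in \eqref{eq:kappa}. It satisfies
\begin{equation}\label{eq:bracket}
2\left\lfloor\frac{\pi}{2\arctan\sqrt\delta}\right\rfloor\le\kappa(\delta)\le2\left\lceil\frac{\pi}{2\arctan\sqrt\delta}\right\rceil .
\end{equation}
\end{theorem}

For example, $\kappa(1/3)=6$ and $\kappa(3-2\sqrt2)=8$, while $\kappa(0.01)$ lies between $30$ and $32$. As $\delta\to0$ we have $\kappa(\delta)=\pi/\sqrt\delta+O(1)$. As $\delta\to1$ the exponent tends to $4$, so even a constant factor approximation costs twice the exponent of a random projection.

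The upper bound comes from Algorithms \ref{alg:mapper} and \ref{alg:reducer}, and is proved in Theorem \ref{thm:upper}. Each entry of $A$ is sampled at a range of rates, and a \emph{window} function distributes its weight over the logarithm of the rate. Two entries of different sizes then meet through the autocorrelation of the window.

The lower bound, Theorem \ref{thm:lower}, reverses this construction. From an arbitrary reduction of one explicit $0/1$ matrix we extract a window, whose length is limited by the number of rows. The same extremal problem therefore governs both bounds. The argument also shows that the number of nonzeros in our output has the optimal exponent, among reductions with $\mathrm{poly}(1/s)\log n$ rows. Finally, Theorem \ref{thm:two} shows that the exponent is $2$ if the left and right factors are nonnegative but need not be equal.

\section{Formal Preliminaries}

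Throughout, $s,\delta\in(0,1)$, $n\ge2$, logarithms are natural, and $\|\cdot\|$ is the Euclidean norm. We write $v(i)$ for a coordinate of a vector and $\nnz(B)$ for the number of nonzeros of $B$. The normalized columns of $A$ are $u_j=c_j/\|c_j\|$, so $\cos(c_i,c_j)=\ip{u_i}{u_j}$. Multiplying each $b_j$ by $\|c_j\|$ turns \eqref{eq:def} into an entrywise guarantee for $A^TA$.

As in \cite{dimsum}, the rows of $A$ are read by mappers, and the column norms are known to all of them.

\subsection{Naive Computation}

Keeping a reweighted subset of the rows preserves nonnegativity, but it needs all $n$ rows when $A$ is the identity. Splitting each coordinate of a Gaussian projection into its positive and negative parts also gives a nonnegative matrix. However, orthogonal columns then have inner product about $1/\pi$, where \eqref{eq:def} allows only $\delta s$.

\subsection{Complexity Measures}

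The main measure is the number $k$ of rows. In the language of \cite{berman}, the least $k$ for a given $A$ is the least completely positive rank of a matrix that approximates the cosine matrix in the sense of \eqref{eq:def}. We also track the \emph{shuffle size}, which is the total number of emissions by mappers, and the \emph{reduce-key complexity}, which is the number of values sent to one key.

\subsection{The Exponent}

A \emph{window of length $W$} is a bounded measurable function $w\ge0$ on $\R$ that vanishes outside $[0,W]$ and has $\int w^2=1$. Its autocorrelation
$$\rho_w(x)=\int w(t)\,w(t+x)\,dt$$
is even and continuous, with values in $[0,1]$. Let
$$\Theta(W)=\sup_w\ \min_{|x|\le1}\rho_w(x),$$
where the supremum is over windows of length $W$. This is a nondecreasing function of $W$. Define
\begin{equation}\label{eq:kappa}
\theta=\frac{1-\delta}{1+\delta},\qquad \omega=\inf\{W:\Theta(W)\ge\theta\},\qquad \kappa(\delta)=2+2\omega .
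\end{equation}

\begin{lemma}\label{lem:window}
\begin{enumerate}
\item[(a)] Let $y_0,\dots,y_{N-1}\ge0$ be not all zero, and extend the sequence by zeros. If $\sum_ty_ty_{t+d}\ge\beta\sum_ty_t^2$ for $d=1,\dots,M$, then $\Theta(N/M)\ge\beta$.
\item[(b)] For every integer $N\ge1$, $\Theta(N)=\cos\frac{\pi}{N+1}$.
\item[(c)] $\Theta(W)<\theta$ for $W<\omega$, and $\Theta(W)>\theta$ for $W>\omega$.
\item[(d)] The bounds \eqref{eq:bracket} hold, and $4\le\kappa(\delta)\le3+1/\delta$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Take $w$ proportional to $y_t$ on $[t/M,(t+1)/M)$. Then $\rho_w(d/M)=\sum y_ty_{t+d}/\sum y_t^2$, and $\rho_w$ is linear between consecutive multiples of $1/M$.

(b) The path on $N$ vertices has largest eigenvalue $2\cos\frac\pi{N+1}$, with a positive eigenvector. Part (a) with $M=1$ gives the lower bound. For the upper bound, let $w$ have length $W$ and let $x\ge W/N$. Each progression $t+x\mathbb Z$ has at most $N$ terms in $[0,W)$. Apply the eigenvalue bound along each progression and integrate over $t\in[0,x)$. This gives the inequality of Boas and Kac \cite{boaskac},
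\begin{equation}\label{eq:bk}
\rho_w(x)\le\cos\frac{\pi}{N+1}\qquad\text{for }|x|\ge W/N .
\end{equation}
Now take $W=N$ and $x=1$.

(c) The first claim is the definition of $\omega$. For the second, it suffices to show that $\Theta(W')>\Theta(W)$ whenever $W'>W$ and $\Theta(W)>0$. Choose $a\in(0,1)$ with $(W+a)/(1-a)\le W'$.

Convolve a window $w$ of length $W$ with the uniform density on $[0,a]$. The result has autocorrelation $\rho_w*p$, where $p$ is the triangular density on $[-a,a]$. On $|x|\le1-a$, this is at least $\min_{|x|\le1}\rho_w(x)$. The density $p$ has mass $1/4$ on $|x|\ge a/2$. So by \eqref{eq:bk}, $(\rho_w*p)(0)\le1-c$ for some $c>0$ that depends only on $W$ and $a$. Stretching by $1/(1-a)$ and normalizing gives $\Theta(W')\ge\Theta(W)/(1-c)$.

(d) Put $\nu=\pi/(2\arctan\sqrt\delta)$. Then $\nu>2$ and $\theta=\cos(\pi/\nu)$. By (b),
$$\Theta(\lfloor\nu\rfloor-1)\le\theta\le\Theta(\lceil\nu\rceil-1).$$
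By (c), $\lfloor\nu\rfloor-1\le\omega\le\lceil\nu\rceil-1$. This is \eqref{eq:bracket}, and it implies $\kappa\ge4$. The constant window shows that $\Theta(W)\ge1-1/W$. Hence $\omega\le1/(1-\theta)$, which is $\kappa\le3+1/\delta$.
\end{proof}

\subsection{Related Work}

The relative error guarantee above a threshold comes from \cite{disco,dimsum}. Those schemes scale each sampled product by a factor that depends on the pair of columns, and they do not produce a short factor. For signed vectors, the Johnson--Lindenstrauss lemma \cite{jl} is optimal \cite{alon,larsennelson}.

The closest work on nonnegative factors is by Abbasi, Klingler and Netzer \cite{akn}. For additive error $\epsilon$, they obtain a nonnegative factor with $O(n\max_j\|u_j\|_1^2/\epsilon^2)$ rows. They reach a logarithmic dependence on $n$ by replacing nonnegative vectors with positive semidefinite matrices. Both bounds depend on $\|u_j\|_1$, which can be as large as $\sqrt m$.

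Reduction of probability distributions under the Hellinger distance concerns the same geometry. Kyng, Phillips and Venkatasubramanian \cite{kpv} restrict the input to a central region of the simplex. Abdullah et al.\ \cite{abdullah} allow any input but shrink it into a small ball about the center, which preserves ratios of distances and loses the inner products. Silwal, Woodruff and Zhang \cite{swz} embed nonnegative sparse vectors by hashing coordinates and taking maxima, in a dimension that depends on the sparsity.

Several of our ingredients are borrowed. Sampling all columns with shared thresholds is coordinated sampling \cite{ioffe,daliri}, and we combine colliding samples by a maximum as in \cite{swz}. The view of a homogeneous kernel as a stationary kernel in the logarithm of the entries appears in \cite{vedaldi}. Spreading weight over many logarithmic scales is also the idea behind embezzling states \cite{vandam}. In the lower bound, Lemma \ref{lem:flat} adapts the counting argument for cover-free families \cite{furedi}. Lemma \ref{lem:gram} uses a fourth moment in the manner of the level-one inequalities for Boolean functions \cite{odonnell}.

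\section{Algorithm}

Fix $\delta$ and $\zeta>0$, and put $W=\omega+\zeta/2$. By Lemma \ref{lem:window}(c), there is a window $w$ of length $W$ with
$$\theta':=\min_{|x|\le1}\rho_w(x)>\theta .$$
Set $\delta'=(1-\theta')/(1+\theta')$, which is less than $\delta$, and set $\gamma=(\delta-\delta')/10$. These choices do not depend on $s$, $n$ or $A$. The remaining parameters are
$$\ell=\log\frac1{\gamma s},\qquad R=e^{2\ell W},\qquad \eta=\frac{\gamma s}{R},\qquad k=\left\lceil\frac{25\,\|w\|_\infty^2\log n}{\eta\gamma^2s}\right\rceil .$$
Since $R=(\gamma s)^{-2W}$, we have $k=O(s^{-\kappa-\zeta}\log n)$. Emitted values are computed with the function
$$\psi(x)=\frac1{\sqrt{2\ell x}}\ w\!\left(\frac{\log x}{2\ell}\right),\qquad x>0 .$$
It vanishes outside $[1,R]$, and it is at most $\|w\|_\infty$ because $\ell>1$.

\begin{algorithm}[H]
\caption{WindowMapper(row $i$)}\label{alg:mapper}
\begin{algorithmic}
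\STATE Draw a Poisson process of rate $\eta k$ on the interval $(0,\ R\max_ju_j(i)^2]$
\FOR{each point $t$ of the process}
\STATE Draw a label $r$ uniformly from $\{1,\dots,k\}$
\FOR{each $j$ with $u_j(i)^2\le t\le R\,u_j(i)^2$}
\STATE Emit $\bigl((r,j)\to\psi(t/u_j(i)^2)\bigr)$
\ENDFOR
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[H]
\caption{WindowReducer$((r,j),\langle v_1,\dots,v_p\rangle)$}\label{alg:reducer}
\begin{algorithmic}
\STATE Output $b_j(r)=\sqrt{\dfrac{1+\delta'}{\eta k}}\ \max\{v_1,\dots,v_p\}$
\end{algorithmic}
\end{algorithm}

A key that receives no value gives a zero entry. Different rows use independent randomness, so the mappers need no common seed. Within a row, all columns see the same points and labels.

\section{Correctness}

We first record two facts about sampling. They are used again in Section \ref{sec:two}.

\begin{lemma}\label{lem:poisson}
Let $g,g'\ge0$ be bounded functions on a $\sigma$-finite measure space $(\Omega,\mu)$, both vanishing outside a set $U$ of finite measure. Let $\mathcal P$ be a Poisson process with intensity $\eta\mu$. Put $\phi=\eta^{-1/2}\max_{\mathcal P}g$ and $\phi'=\eta^{-1/2}\max_{\mathcal P}g'$, where an empty maximum is $0$. Then
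$$e^{-\eta\mu(U)}\int gg'\ \le\ \E[\phi\phi']\ \le\ \int gg'+\eta\int g\int g' .$$
\end{lemma}
\begin{proof}
For the upper bound, replace each maximum by a sum. The product of the two sums has mean $\eta\int gg'+\eta^2\int g\int g'$. For the lower bound, keep only the event that $\mathcal P$ has exactly one point in $U$. It has probability $\eta\mu(U)e^{-\eta\mu(U)}$, and given this event the point has law $\mu/\mu(U)$ on $U$.
\end{proof}

\begin{lemma}\label{lem:bern}
Let $0<\gamma\le1$. For $i,j\le n$, let $X_{ij}$ be a random variable in $[0,H]$ with mean at most $2z_{ij}$, where $z_{ij}\ge s$. Average $k\ge25H\log n/(\gamma^2s)$ independent copies of this array. With probability at least $3/4$, every average is within $\gamma z_{ij}$ of its mean.
\end{lemma}
\begin{proof}
The variance of $X_{ij}$ is at most $2Hz_{ij}$. By Bernstein's inequality, one average fails with probability at most $2\exp(-k\gamma^2z_{ij}/(5H))\le2n^{-5}$. There are $n^2$ averages, and $2n^{-3}\le1/4$.
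\end{proof}

\begin{theorem}\label{thm:upper}
Fix $\delta\in(0,1)$ and $\zeta>0$. For every $s\in(0,1)$ and every nonnegative $A$ with $n\ge2$ nonzero columns, Algorithms \ref{alg:mapper} and \ref{alg:reducer} output an $(s,\delta)$-reduction with probability at least $3/4$. It has $O(s^{-\kappa(\delta)-\zeta}\log n)$ rows, where the constant depends only on $\delta$ and $\zeta$.
\end{theorem}
\begin{proof}
Let $\Omega=\{1,\dots,m\}\times(0,\infty)$, with counting measure times Lebesgue measure. For a nonnegative unit vector $u$, put $g_u(i,t)=\psi(t/u(i)^2)$, or $0$ if $u(i)=0$.

The points with label $r$ form a Poisson process of rate $\eta$, and the $k$ processes are independent. Extending them to all of $\Omega$ changes no output, since every $g_{u_j}$ vanishes on the added part. Hence
$$b_j(r)=\sqrt{(1+\delta')/k}\ \phi_r(u_j),$$
where $\phi_1,\dots,\phi_k$ are independent copies of the map $\phi(u)=\eta^{-1/2}\max_{\mathcal P}g_u$.

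Fix two normalized columns $u,v$. Put $\sigma=\ip uv$ and $z=\max\{\sigma,s\}$. For $a,b>0$, the substitution $y=\log t/(2\ell)$ gives
$$\int_0^\infty\psi(t/a^2)\,\psi(t/b^2)\,dt=ab\,\rho_w\!\left(\frac{\log(a/b)}{\ell}\right).$$
If $|\log(a/b)|\le\ell$, this is between $\theta'ab$ and $ab$. Otherwise $ab\le\gamma s(a^2+b^2)$, so such coordinates contribute at most $2\gamma s$ to $\sigma$ in total. Summing over coordinates,
$$\theta'\sigma-2\gamma s\le\int g_ug_v\le\sigma .$$

The support of $g_u$ has measure at most $\sum_iR\,u(i)^2=R$. Also $\int g_u^2=1$, so $\int g_u\le\sqrt R$. The same holds for $g_v$. Since $\eta R=\gamma s$, Lemma \ref{lem:poisson} gives
$$\theta'\sigma-4\gamma s\le\E[\phi(u)\phi(v)]\le\sigma+\gamma s .$$

The product $\phi(u)\phi(v)$ is at most $H=\|w\|_\infty^2/\eta$, so Lemma \ref{lem:bern} applies with our value of $k$. Note that $(1+\delta')\theta'=1-\delta'$ and $1+\delta'\le2$. With probability at least $3/4$, the error for every pair of columns is therefore at most
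$$\delta'\sigma+8\gamma s+2\gamma z\le(\delta'+10\gamma)z=\delta z .\qedhere$$
\end{proof}

\section{Shuffle Size and Dimension}

\begin{theorem}\label{thm:shuffle}
For fixed $\delta$ and $\zeta$, the expected shuffle size of Algorithm \ref{alg:mapper} is $O(n\,s^{1-\kappa(\delta)-\zeta}\log n)$, and so is the expected value of $\nnz(B)$. The expected number of values sent to any one key is at most $s$.
\end{theorem}
\begin{proof}
The key $(r,j)$ receives one value for each point with label $r$ in a set of measure at most $\sum_iR\,u_j(i)^2=R$. The expected number of these points is at most $\eta R=\gamma s$. There are $nk$ keys, and each nonzero of $B$ needs an emission.
\end{proof}

These bounds do not depend on $m$, on the number of nonzeros in a row, or on the size of the smallest entry. We now show that neither exponent can be improved.

\begin{theorem}\label{thm:lower}
Fix $\delta\in(0,1)$, $\zeta\in(0,1]$ and $C_0\ge\kappa=\kappa(\delta)$. There is a constant $C$ such that for all $0<s\le1/C$ and $n\ge s^{-C}$, some $0/1$ matrix $A$ with $n$ nonzero columns has the following property. Every $(s,\delta)$-reduction $B$ of $A$ with $k\le s^{-C_0}\log n$ rows satisfies
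$$\min\left\{sk,\ \frac{\nnz(B)}n\right\}>s^{1-\kappa+\zeta}\log n .$$
In particular, every $(s,\delta)$-reduction of $A$ has more than $s^{-\kappa+\zeta}\log n$ rows.
\end{theorem}

Theorem \ref{thm:main} follows from Theorem \ref{thm:upper} with $\zeta/2$ in place of $\zeta$, Theorem \ref{thm:lower} and Lemma \ref{lem:window}(d).

The matrix $A$ contains sets of many sizes, each a union of nearly independent smaller sets. We attach one random vector to each size. The accuracy of $B$ forces nearby sizes to be strongly correlated. Its nonnegativity forces distant sizes to be almost uncorrelated. A correlation pattern of this kind can be factored into a window.

\subsection{The Hard Matrix}

Put $W=\omega-\zeta/2$, which is positive, and note that $1-\kappa+\zeta=-1-2W$. Choose an integer $M$ so large that
$$N:=\lfloor(M+1)W\rfloor+1\qquad\text{satisfies}\qquad N/M<\omega .$$
Then $\Theta(N/M)<\theta$, so we can choose an integer $J>M$ with
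\begin{equation}\label{eq:J}
\Theta(N/M)<\theta\left(1-\frac M{J+1}\right).
\end{equation}
The constants $M,N,J$ depend only on $\delta$ and $\zeta$. From now on $s$ is sufficiently small. Let
$$q=\lfloor s^{-2/(M+1)}\rfloor,$$
and let $m_0$ be the least power of $2$ that is at least $q^{2J}/s$.

For $0\le j\le J$, let $\mathbb F_j$ be the field with $m_0^{4^j}$ elements. Its elements are the \emph{nodes of level $j$}. Since $|\mathbb F_{j+1}|=|\mathbb F_j|^4$, we may identify the nodes of level $j+1$ with the polynomials of degree at most $3$ over $\mathbb F_j$. Fix $q$ distinct points of $\mathbb F_j$. The \emph{children} of a polynomial are its values at these points.

A node $T$ of level $j+d$ thus has a list of $q^d$ descendants at level $j$, possibly with repetitions. A sum over $S\prec T$ will run over this list. The descendants at level $0$ are the \emph{leaves} of $T$, and a node of level $0$ is its own leaf. Let $u_T\in\R^{m_0}$ be the normalized indicator vector of the set of leaves of $T$.

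\begin{lemma}\label{lem:tree}
Let $T$ be a uniform node of level $j+d$.
\begin{enumerate}
\item[(a)] Its $q^d$ descendants at level $j$ are uniform and $4$-wise independent.
\item[(b)] If $S$ is the descendant at any fixed position of that list, then $\E\ip{u_S}{u_T}\ge q^{-d/2}-s$.
\item[(c)] If $T'$ is an independent uniform node of the same level as $T$, then $\E\ip{u_T}{u_{T'}}\le s$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) The values of a uniform polynomial of degree at most $3$ are uniform and $4$-wise independent. Any four positions in the list lie under at most four children of $T$, and these children are independent. Within each child, use induction on $d$.

(b) By (a), the leaves of $T$ are all distinct except with probability at most $q^{2J}/m_0\le s$. When they are distinct, $\ip{u_S}{u_T}=q^{-d/2}$.

(c) The two nodes share a leaf with probability at most $q^{2J}/m_0\le s$.
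\end{proof}

Let $A_0$ be the $0/1$ matrix whose columns are the indicator vectors of these leaf sets, with each node of level $j$ repeated $|\mathbb F_J|/|\mathbb F_j|$ times. All levels then have the same number of columns. The total is $n_0=(J+1)|\mathbb F_J|$, which is at most a fixed power of $1/s$.

Put $\Lambda=s^{-C_0}$, and take $C$ large enough that $n\ge s^{-C}$ implies $n\ge\max\{n_0^4,\Lambda^{16}\}$. The matrix $A$ is block diagonal, with $Q=\lfloor n/n_0\rfloor$ copies of $A_0$ and an identity block for the remaining columns.

\subsection{One Copy Has Small Entries}

Let $B$ be an $(s,\delta)$-reduction of $A$ with $k\le\Lambda\log n$ rows.

\begin{lemma}\label{lem:flat}
There are a number $0<\tau\le64s\log\Lambda/\log n$ and a map $f$ from nodes to nonnegative vectors in $\R^k$ with the following properties.
\begin{enumerate}
\item[(a)] For all nodes $S,T$,
$$(1-\delta)\ip{u_S}{u_T}-\delta s\le\ip{f(S)}{f(T)}\le(1+\delta)\ip{u_S}{u_T}+\delta s,$$
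and $\|f(T)\|^2\le1+\delta$.
\item[(b)] For every $T$, the entries of $f(T)$ that are at least $\sqrt\tau$ have sum of squares at most $4s$.
\item[(c)] For a uniform node $T$ of any level, $\E\nnz(f(T))\le4(J+1)\nnz(B)/n$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $h=\lfloor\log n/(16\log\Lambda)\rfloor$ and $\tau=2s/h$. Since $n\ge\Lambda^{16}$, we have $h\ge1$ and $h\ge\log n/(32\log\Lambda)$. This gives the bound on $\tau$.

Call a column $b$ of $B$ \emph{bad} if $\sum_r\lfloor b(r)^2/\tau\rfloor\ge h$. If $b$ is not bad, then its entries of size at least $\sqrt\tau$ have sum of squares at most $2\tau h=4s$, because $x\le2\lfloor x\rfloor$ for $x\ge1$.

Give each bad column a \emph{signature}: a vector $e$ of nonnegative integers with $\sum_re(r)=h$ and $\tau e(r)\le b(r)^2$ for all $r$. Two nonnegative columns with the same signature have inner product at least $\tau h=2s$. The number of signatures is at most
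$$\binom{k+h-1}{h}\le\bigl(3(1+k/h)\bigr)^h\le\bigl(3(1+32\Lambda\log\Lambda)\bigr)^h\le\Lambda^{4h}\le n^{1/4}.$$

Columns of $A$ from different copies of $A_0$ are orthogonal, so their images have inner product at most $\delta s$. Hence bad columns from different copies have different signatures, and at most $n^{1/4}$ copies contain a bad column. Since $Q\ge n^{3/4}-1$, at least $Q/2$ copies contain none.

One of these copies has at most $2\nnz(B)/Q$ nonzeros in its columns of $B$. As $Qn_0\ge n/2$, this is at most $4\nnz(B)/n$ per column on average. Within any one level the average is at most $J+1$ times larger. Let $f(T)$ be the sparsest column of $B$ among those that represent $T$ in this copy. Then (b) and (c) hold, and (a) follows from \eqref{eq:def}.
\end{proof}

\subsection{Correlations Between Levels}

Let $\mu_j$ be the mean of $f(S)$ over a uniform node $S$ of level $j$. Then $\|\mu_j\|^2=\E\ip{f(S)}{f(S')}$ for independent $S$ and $S'$. By Lemmas \ref{lem:tree}(c) and \ref{lem:flat}(a),
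\begin{equation}\label{eq:mean}
\|\mu_j\|^2\le3s .
\end{equation}
Take a uniform node $T^*$ of level $J$, and define
$$F_j=q^{-(J-j)/2}\sum_{S\prec T^*,\ \text{level }j}\bigl(f(S)-\mu_j\bigr),\qquad G_{jj'}=\E\ip{F_j}{F_{j'}} .$$
The matrix $G$ is a positive semidefinite matrix of order $J+1$.

\begin{lemma}\label{lem:gram}
Let $t=\min\{sk,\nnz(B)/n\}$. For $0\le j\le j+d\le J$:
\begin{enumerate}
\item[(a)] $G_{jj}\le1+\delta$.
\item[(b)] If $1\le d\le M$, then $G_{j,j+d}\ge1-\delta-4s^{1/(M+1)}$.
\item[(c)] $|G_{j,j+d}|\le8s^{1/4}+\bigl(32(J+1)\,t\,\tau\,q^{-d}\bigr)^{1/4}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Expand $\E\ip{F_j}{F_{j+d}}$ as a sum over a position at level $j$ and a position at level $j+d$. Suppose the first does not lie under the second. Then it lies under a different position of level $j+d$, and the two nodes are independent by Lemma \ref{lem:tree}(a). Such terms vanish. What remains is
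\begin{equation}\label{eq:G}
G_{j,j+d}=\E\ip{f(T)}{L},\qquad L=q^{-d/2}\sum_{S\prec T,\ \text{level }j}\bigl(f(S)-\mu_j\bigr),
\end{equation}
where $T$ is a uniform node of level $j+d$. We dropped $\mu_{j+d}$ here because $\E L=0$.

(a) With $d=0$, \eqref{eq:G} gives $G_{jj}=\E\|f(T)\|^2-\|\mu_j\|^2\le1+\delta$.

(b) By Lemmas \ref{lem:tree}(b) and \ref{lem:flat}(a), each of the $q^d$ positions has
$$\E\ip{f(T)}{f(S)}\ge(1-\delta)q^{-d/2}-s .$$
By \eqref{eq:mean}, $\ip{\mu_{j+d}}{\mu_j}\le3s$. Hence $G_{j,j+d}\ge1-\delta-4sq^{d/2}$. Finally, $sq^{M/2}\le s^{1/(M+1)}$.

(c) Let $g(S)$ be $f(S)$ with all entries of size at least $\sqrt\tau$ replaced by zero. Define $Z$ like $L$, but with $g$ and its mean in place of $f$ and $\mu_j$. Pairwise independence and Lemma \ref{lem:flat}(b) give $\E\|L-Z\|^2\le4s$. Therefore
\begin{equation}\label{eq:heavy}
|\E\ip{f(T)}{L-Z}|\le3\sqrt s .
\end{equation}

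Put $V_r=\E Z(r)^2$. This is the variance of the $r$th coordinate of $g(S)$, so $\sum_rV_r\le2$. The variable $Z(r)$ is a sum of $4$-wise independent centered terms, each of magnitude at most $\sqrt{\tau q^{-d}}$. Expanding the fourth power,
$$\E Z(r)^4\le3V_r^2+\tau q^{-d}V_r .$$
Let $X_r$ be the $r$th coordinate of $f(T)$, and put $y_r=(\E X_r^{4/3})^{3/4}$. H\"older's inequality, applied first to each expectation and then to the sum over $r$, gives
\begin{align}
|\E\ip{f(T)}Z|&\le\sum_ry_r\Bigl(2V_r^{1/2}+(\tau q^{-d}V_r)^{1/4}\Bigr)\notag\\
&\le2\sqrt2\Bigl(\sum_ry_r^2\Bigr)^{1/2}+(2\tau q^{-d})^{1/4}\Bigl(\sum_ry_r^{4/3}\Bigr)^{3/4}.\label{eq:holder}
\end{align}

We now use nonnegativity. Since $X_r\ge0$, we have $\E|X_r|=\mu_{j+d}(r)$. Interpolating between the first and second moments gives $y_r^2\le\mu_{j+d}(r)(\E X_r^2)^{1/2}$. By Cauchy--Schwarz and \eqref{eq:mean},
$$\sum_ry_r^2\le\sqrt{6s}.$$
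So the first term of \eqref{eq:holder} is at most $5s^{1/4}$.

We bound $Y=\sum_ry_r^{4/3}=\E\sum_rX_r^{4/3}$ in two ways. First,
$$Y\le k^{1/3}\Bigl(\sum_ry_r^2\Bigr)^{2/3}\le(6sk)^{1/3}.$$
Second, $\|f(T)\|^2\le2$ implies $\sum_rX_r^{4/3}\le(4\nnz(f(T)))^{1/3}$. By Jensen's inequality and Lemma \ref{lem:flat}(c),
$$Y\le\bigl(16(J+1)\nnz(B)/n\bigr)^{1/3}.$$
Thus $Y^3\le16(J+1)t$. Substituting in \eqref{eq:holder} and adding \eqref{eq:heavy} proves (c).
\end{proof}

\subsection{Extracting a Window}

We use the Fej\'er--Riesz theorem \cite[\S53]{riesz}. It states that a nonnegative trigonometric polynomial of degree less than $N$ can be written as $|\sum_{p=0}^{N-1}a_pe^{ipx}|^2$ for some complex numbers $a_p$.

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Keep the exponent $C$ fixed as above. Suppose the conclusion fails for a sequence of values $s\to0$, each with some $n\ge s^{-C}$ and some reduction $B$ with $k\le\Lambda\log n$. Then $t\le s^{-1-2W}\log n$ in Lemma \ref{lem:gram}, and so
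$$t\tau\le64\,C_0\log(1/s)\,s^{-2W}.$$
For $d\ge N$ we have $q^d\ge2^{-N}s^{-2N/(M+1)}$, and $N/(M+1)>W$. Hence $t\tau q^{-d}\to0$.

The matrices $G$ have fixed order and bounded entries, so a subsequence converges. By Lemma \ref{lem:gram}, its limit $G^*$ is positive semidefinite and satisfies
$$G^*_{jj}\le1+\delta,\qquad G^*_{j,j+d}\ge1-\delta\quad(1\le d\le M),\qquad G^*_{j,j+d}=0\quad(d\ge N).$$

Let $\beta_d=\sum_jG^*_{j,j+d}$. The trigonometric polynomial
$$\sum_{|d|<N}\beta_{|d|}e^{idx}=\sum_{j,j'}G^*_{jj'}e^{i(j'-j)x}$$
is nonnegative. Take its Fej\'er--Riesz coefficients $a_0,\dots,a_{N-1}$, extended by zeros. Comparing coefficients gives
$$\sum_p|a_p|^2=\beta_0\le(J+1)(1+\delta),$$
and, for $1\le d\le M$,
$$\sum_p|a_p||a_{p+d}|\ge\beta_d\ge(J+1-M)(1-\delta)>0 .$$
Lemma \ref{lem:window}(a), applied to the sequence $|a_p|$, now gives
$$\Theta(N/M)\ge\theta\left(1-\frac{M}{J+1}\right).$$
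This contradicts \eqref{eq:J}. So the conclusion holds for all sufficiently small $s$, and we enlarge $C$ accordingly.

For the last sentence of the theorem, a reduction with more than $s^{-C_0}\log n$ rows satisfies the bound because $C_0\ge\kappa$.
\end{proof}

\section{Reducing Dimension with Two Factors}\label{sec:two}

The lower bound used that a single nonnegative matrix appears on both sides of $B^TB$. In some uses, such as matching queries to documents, the two sides may be encoded differently. Then nonnegativity costs only logarithmic factors for fixed $\delta$.

\begin{theorem}\label{thm:two}
Let $s,\delta\in(0,1)$, and let $A$ be nonnegative with $n\ge2$ nonzero columns. There are nonnegative $k\times n$ matrices $B$ and $B'$ with
$$k=O\!\left(\frac{\log^2(2/(\delta s))}{\delta^4s^2}\,\log n\right)$$
such that \eqref{eq:def} holds for all $i,j$ with $\ip{b_i}{b'_j}$ in place of $\ip{b_i}{b_j}$.
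\end{theorem}
\begin{proof}
Put $\gamma=\delta/10$ and $D=\lceil\log(1/(\gamma s))\rceil$, so $D\ge3$. For $a>0$, write $\alpha(a)=\lfloor\log a\rfloor$. Fix normalized columns $u,v$ and let $\sigma=\ip uv$. Let $\sigma_d$ be the sum of $u(i)v(i)$ over the coordinates where both entries are positive and $\alpha(u(i))-\alpha(v(i))=d$. If $|d|>D$, the two entries differ by a factor of at least $1/(\gamma s)$. As in Theorem \ref{thm:upper}, this gives $\sum_{|d|>D}\sigma_d\le2\gamma s$.

Fix $0\le d\le D$. Give the point $(i,p)$ of $\{1,\dots,m\}\times\mathbb Z$ the mass $e^{2p}$. Define
$$g_u(i,p)=u(i)e^{-p}\,\mathbf 1[p=\alpha(u(i))],\qquad g'_v(i,p)=v(i)e^{-p}\,\mathbf 1[p=\alpha(v(i))+d],$$
with value $0$ at zero entries. Then
$$\int g_ug'_v=\sigma_d,\qquad\int g_u\le1,\qquad\int g'_v\le e^d,\qquad g_u\le e,\qquad g'_v\le e^{1-d}.$$
The two supports together have measure at most $2e^{2d}$.

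Apply Lemma \ref{lem:poisson} with $\eta=\gamma^2se^{-d}/(2D+1)$. Since $e^d\le e/(\gamma s)$ and $2D+1\ge7$, we have $2e^{2d}\eta\le\gamma$. The resulting features satisfy
$$(1-\gamma)\sigma_d\le\E[\phi(u)\phi'(v)]\le\sigma_d+\frac{\gamma s}{2D+1},\qquad\phi(u)\phi'(v)\le\frac{e^2(2D+1)}{\gamma^2s}.$$
For $-D\le d<0$, exchange the roles of the two sides.

For each row, independently choose $d$ uniformly from $\{-D,\dots,D\}$ and draw its Poisson process. Use $(2D+1)\phi(u_j)/k$ as the entry of $b_j$, and $\phi'(u_j)$ as the entry of $b'_j$. Each inner product is then an average of $k$ independent variables with mean in $[(1-\gamma)\sigma-2\gamma s,\ \sigma+\gamma s]$. These variables are bounded by $H=e^2(2D+1)^2/(\gamma^2s)$. By Lemma \ref{lem:bern}, with the stated $k$, all errors are at most $4\gamma\max\{\sigma,s\}$ with probability at least $3/4$.
\end{proof}

The exponent $2$ is optimal, even for signed factors. Alon \cite{alon} proved that an $n\times n$ real matrix with unit diagonal and off-diagonal entries of magnitude at most $\epsilon$, where $n^{-1/2}\le\epsilon<1/4$, has rank $\Omega(\log n/(\epsilon^2\log(1/\epsilon)))$. For fixed $\delta$, small $s$ and $n\ge s^{-3}$, apply this to $A=I$. After rescaling the rows of $B^TB'$, we may take $\epsilon=\delta s/(1-\delta)$.

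Theorems \ref{thm:lower} and \ref{thm:two} apply to the same matrix $A$. Taking $n$ polynomial in $1/s$, its cosine matrix has approximate nonnegative rank at most $s^{-2-o(1)}$ and approximate completely positive rank at least $s^{-\kappa(\delta)}$, both in the sense of \eqref{eq:def} and the latter up to a factor $s^{\zeta}$. As $\delta$ decreases, this gives polynomial separations of arbitrarily large degree between the two ranks.

\section{Conclusions and Future Directions}

A nonnegative matrix can be replaced by a nonnegative matrix of height independent of $m$, with its large cosine similarities kept to relative error $\delta$. For fixed $\delta$, small $s$ and $n$ a sufficiently large power of $1/s$, the height needed is $s^{-\kappa(\delta)\pm o(1)}\log n$. One round of nonadaptive sampling attains it, and no dependence on the data improves the exponent in the worst case.

Three questions remain. We have a closed form for $\kappa(\delta)$ only when $\pi/\arctan\sqrt\delta$ is an even integer, and other values require solving the window problem at nonintegral lengths. Our lower bound needs $n\ge s^{-C}$ with a very large $C$, and we do not know the smallest $n$ at which the law takes effect. Finally, our bound on nonzeros assumes $\mathrm{poly}(1/s)\log n$ rows, and we do not know whether many more rows permit a sparser factor.

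\end{document}
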